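\documentclass[reqno]{amsart}
\usepackage{amssymb,algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}

\title[Derivative-free LM algorithm with reused frames]
{On the sharp complexity of a derivative-free Levenberg-Marquardt algorithm
that reuses its random orthogonal frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the derivative-free Levenberg-Marquardt algorithm of
Chen and Fan when its $n$ orthogonal directions come from a pool of $q$ random
frames generated only once, as in their experiments. Let the parameters of the
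algorithm and a sufficiently large Lipschitz constant be fixed, let $n$ be large,
$\epsilon\le1/n$ and $q\ln(1/\epsilon)\le n/\ln n$. It is shown that the
worst-case number of iterations needed to reach an $\epsilon$-stationary point is
$\Theta((1+q^{-1}\ln(1/\epsilon))\epsilon^{-2})$ with central differences. With
forward differences it is $\Theta((\sqrt n+q^{-1}\ln(1/\epsilon))\epsilon^{-2})$,
provided that $q$ exceeds an explicit constant. The logarithm is forced by an
example, fixed before the pool is drawn, on which the algorithm records
information about its frames in the digits of its iterate.
\end{abstract}

\maketitle

\section{Introduction}

Fitting a simulation to data often leads to a nonlinear least squares problem
\begin{equation}\label{prob}
\min_{x\in\R^n}\ f(x)=\frac12\|r(x)\|^2,
\end{equation}
in which the residual $r:\R^n\to\R^m$ can be evaluated but its Jacobian $J$
cannot. We are concerned with the first iteration $K_\epsilon$ at which a
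derivative-free method for \eqref{prob} satisfies $\|\nabla f(x_k)\|\le\epsilon$.

Finite difference versions of the Levenberg-Marquardt (LM) method go back to Brown
and Dennis \cite{BD}, and interpolation-based methods were developed by Zhang et
al. \cite{ZCS} and by Cartis and Roberts \cite{CR}. Random difference directions
were used by Flaxman et al. \cite{FKM}, and random orthogonal directions were
studied by Kozak et al. \cite{Koz} and by Feng and Wang \cite{FW}. Chen and Fan
\cite{CF} combined the LM method with forward differences along a random
orthogonal frame, taking the length of the previous step as the smoothing
parameter. Their high probability bound is $K_\epsilon=O(mn^2\epsilon^{-2})$.

Generating a frame costs a QR decomposition. In the variant called DFLM-OSSv2 in
\cite{CF}, ten frames are generated at the start and every iteration picks one of
them at random. Its reported performance is close to that obtained with fresh
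frames. Finite pools of random directions are also used in zeroth-order training of
large models \cite{Qin}. However, the iterates then depend on the pool, so the
frame in use is no longer uniformly distributed given the past.

The dependence of complexity bounds on $n$ has received much attention.
Trust-region methods that sample at the scale of the step take
$O(n^2\epsilon^{-2})$ evaluations \cite{GJV,CS}. Chaudhry et al. \cite{CSS}
reduced this to $O(n^{3/2}\epsilon^{-2})$ by letting a parameter grow with $n$.
The order $O(n\epsilon^{-2})$ is attained by dividing the sampling radius by
$\sqrt n$, which increases the sensitivity to noise \cite{CS}, or by drawing a new
random subspace at every iteration \cite{CS,CR2}. We know of no earlier bound for
such methods that quantifies the cost of reusing random frames.

In this paper, we determine how far the bound of \cite{CF} can be improved for a
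pool of $q\le n$ full frames. We treat the forward differences of \cite{CF} and
the central differences of \cite{FW}. Let the parameters of the algorithm and the
Lipschitz constants be fixed, let $n$ be large and $\epsilon\le1/n$. We prove
that, with high probability,
\begin{equation}\label{main}
K_\epsilon=
\begin{cases}
O\Big(\big(1+\frac{\ln(1/\epsilon)}q\big)\epsilon^{-2}\Big)
 &\text{for central differences},\\[4pt]
O\Big(\big(\sqrt n+\frac{\ln(1/\epsilon)}q\big)\epsilon^{-2}\Big)
 &\text{for forward differences}.
\end{cases}
\end{equation}
The second bound needs $q$ to exceed a constant; $q\ge3$ suffices for the
parameters tested in \cite{CF}. Our main result is that both bounds are attained,
already for $m=1$, whenever $q\ln(1/\epsilon)\le n/\ln n$ and the Lipschitz
constant of $J$ is a sufficiently large constant. In this range, central
differences therefore take $O(\epsilon^{-2})$ iterations, or $O(n\epsilon^{-2})$
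evaluations, if and only if $q$ is at least of order $\ln(1/\epsilon)$.

The example is not given the pool. It uses the rule for updating the LM parameter
to read of order $n\ln(1/\epsilon)$ bits about the frames, and stores them in the
position of the iterate. The iterate ends in a region where the difference error of
every frame in the pool cancels most of the gradient.

Several ideas are borrowed. The counting of iterations follows Gratton et al.
\cite{GRVZ}, and concentration on the sphere was applied to difference estimators
by Shamir \cite{Sh}. Union bounds over short descriptions, and overfitting by a
signed sum of random queries, come from adaptive data analysis \cite{Dw,BH}.
Iterates that memorize a sample occur in lower bounds for stochastic convex
optimization \cite{AKL,VKL}. Prescribing iterates and then interpolating is the
method of Cartis et al. \cite{CGT}. What is new here is that the objective is
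deterministic and smooth, and the object being overfitted is the randomness of the
algorithm itself.

In Section \ref{sec2}, we bound the errors of the Jacobian approximations given by
a pool from above and from below. In Section \ref{sec3}, we state the algorithm and
prove \eqref{main}. The examples and the sharp complexity are given in Section
\ref{sec4}.

\section{Approximating Jacobian matrices via a pool of frames}\label{sec2}

In this section, we show that most frames of a pool are accurate at every point of
a large ball. Then we construct polynomials on which all of them err in the same
direction.

The pool consists of independent Haar distributed orthogonal matrices
$U_i=[u_{i1},\dots,u_{in}]$, $i=1,\dots,q$. The approximate Jacobian
$\tilde J_i(x,\gamma)$ is either
\begin{equation}\label{JA}
\sum_{j=1}^n\frac{r(x+\gamma u_{ij})-r(x)}{\gamma}u_{ij}^T
\qquad\text{or}\qquad
\sum_{j=1}^n\frac{r(x+\gamma u_{ij})-r(x-\gamma u_{ij})}{2\gamma}u_{ij}^T.
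\end{equation}
We set $\nu=2$ for forward differences and $\nu=3$ for central differences. The
starting point is $x_0=0$, and $r$ does not depend on the pool.

\begin{assumption}\label{ass}
$\|r(0)\|\le1$, and $\|J(x)\|\le\kappa$ and $\|J(x)-J(y)\|\le\kappa\|x-y\|$ for
all $x,y\in\R^n$.
\end{assumption}

Throughout the paper,
\begin{equation}\label{stand}
n\ge n_0,\qquad 1\le q\le n,\qquad 0<\epsilon\le1/n .
\end{equation}
The positive constants $n_0,c,C$, and those in $O(\cdot)$ and $\Theta(\cdot)$,
depend only on the parameters of Algorithm \ref{alg} and, where Assumption
\ref{ass} is a hypothesis, on $\kappa$. They may change from line to line. Denote
by $x^{(b)}=e_b^Tx$ the $b$-th coordinate of $x$, and let
\[
\Lambda=1+\frac{\ln(1/\epsilon)}q,\qquad \mu=4\sqrt{\frac{\ln n}n},\qquad
w_i=\frac1{\sqrt n}\sum_{j=1}^nu_{ij}.
\]
A uniformly distributed unit vector $u$ satisfies
$\P(|u^{(1)}|>t)\le2e^{-nt^2/2}$. Hence the event
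\[
\mathcal E=\{\|u_{ij}\|_\infty\le\mu\text{ and }\|w_i\|_\infty\le\mu
\text{ for all }i,j\}
\]
has probability at least $1-4n^{-5}$.

\begin{lemma}\label{conc}
Let $\phi$ be $L$-Lipschitz on the unit sphere, with mean $\bar\phi$, and let
$Z_i=\|\sum_j(\phi(u_{ij})-\bar\phi)u_{ij}\|$. Then
$\P(Z_i>(2+t)L)\le e^{-cnt^2}$ for all $t>0$.
\end{lemma}

\begin{proof}
Condition on $\det U_i$. Each column remains uniform on the sphere, and
$Z_i^2=\sum_j(\phi(u_{ij})-\bar\phi)^2$. By the Poincar\'e inequality on the
sphere, $\E Z_i^2\le nL^2/(n-1)\le4L^2$. Moreover, $Z_i$ is an $L$-Lipschitz
function of $U_i$ in the Frobenius norm. On either component of the orthogonal
group, such a function exceeds its mean by $tL$ with probability at most
$e^{-(n-2)t^2/24}$ (cf. \cite[Theorem 5.17]{Me}).
\end{proof}

Under Assumption \ref{ass}, every difference quotient in \eqref{JA} is within
$\kappa\gamma/2$ of $J(x)u_{ij}$. So every frame satisfies
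\begin{equation}\label{det}
\|\tilde J_i(x,\gamma)-J(x)\|\le\kappa\sqrt n\,\gamma/2 .
\end{equation}
For most frames of the pool, the gradient model is better than this.

\begin{lemma}\label{unif}
Suppose that Assumption \ref{ass} holds, and let $\alpha\in(0,1)$ be a constant.
With probability at least $1-\epsilon^n$, the pool has the following property. If
$\|x\|\le\epsilon^{-4}$, $\|r(x)\|\le1$ and $0<\gamma\le1$, then there is
$t\in\R$, with $t=0$ for $\nu=3$, such that
\begin{equation}\label{acc}
\|\tilde J_i(x,\gamma)^Tr(x)-\nabla f(x)-tw_i\|
\le C\sqrt\Lambda\,\gamma+\kappa\epsilon^{3/2}
\end{equation}
for all but at most $\alpha q$ indices $i$.
\end{lemma}

\begin{proof}
For $\gamma<\epsilon^2$, use \eqref{det} and $t=0$. For $\gamma\ge\epsilon^2$, let
$\phi$ be the function
\[
u\mapsto\gamma^{-2}r(x)^T\big(r(x+\gamma u)-r(x)-\gamma J(x)u\big)
\]
if $\nu=2$, and its odd part if $\nu=3$. It is $\kappa$-Lipschitz on the unit
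ball. With $t=\gamma\sqrt n\bar\phi$, the left side of \eqref{acc} equals
$\gamma Z_i$.

On the set of pairs $(x,\gamma)$ under consideration, $\phi(u)$ is a
$C\epsilon^{-6}$-Lipschitz function of $(x,\gamma)$, so $Z_i$ is
$C\epsilon^{-7}$-Lipschitz. This set contains an $\epsilon^{-7}$-net with at most
$(5\epsilon^{-11})^{n+1}\le\epsilon^{-24n}$ points. Fix one of them. By Lemma
\ref{conc} and independence, the probability that
$Z_i>(2+C'\sqrt\Lambda)\kappa$ for more than $\alpha q$ indices is at most
$2^q\exp(-c\alpha C'^2nq\Lambda)$. This is at most $\epsilon^{25n}$ for a large
constant $C'$. A union bound completes the proof.
\end{proof}

Next we turn to lower bounds. A \emph{form} is a homogeneous polynomial $S$ of
degree $\nu$. Let $\|S\|=\max_{\|x\|=1}|S(x)|$. By polarization, the first two
derivatives of $S$ are bounded by $C\|S\|$ on the unit ball. Applied to $S$,
formula \eqref{JA} approximates $\nabla S(x)$ by
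\begin{equation}\label{form}
\nabla S(x)+\gamma^{\nu-1}E_i(S),\qquad E_i(S)=\sum_{j=1}^nS(u_{ij})u_{ij}.
\end{equation}
The following lemma shows that about $sn$ bits of information on the pool suffice
to make all the errors $E_i(S)$ nearly equal, and of size $\sqrt{s/q}$.

\begin{lemma}\label{learn}
There are constants $C_0$ and $C_*\ge4$ with the following property. Let $s$ be an
integer with $C_0q\le s\le n/(q\ln n)$, and let $M=s(n-3)$. For each
$l=1,\dots,M$, draw $q$ indices uniformly from $\{1,\dots,q\}$, all draws being
independent of each other and of the pool. Let $N_{li}$ be the number of times
that $i$ is drawn.

Then there exist deterministic forms $S_1,\dots,S_M$ in $x^{(4)},\dots,x^{(n)}$
and a number $\beta\ge c\sqrt{s/q}$ with $\beta q\mu\le4$ such that, for
\[
Y_l=\sum_{i=1}^qN_{li}\,e_1^TE_i(S_l),\qquad \xi_l=\operatorname{sign}Y_l,\qquad
S_\xi=\frac1{\sqrt{nM}}\sum_{l=1}^M\xi_lS_l,
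\]
with probability at least $0.95$ the event $\mathcal E$ occurs, no $Y_l$ vanishes,
and for all $i$,
\begin{equation}\label{learneq}
\|S_\xi\|\le C_*,\qquad \|E_i(S_\xi)-\beta e_1\|\le C_*,\qquad
|e_1^TE_i(S_\xi)-\beta|\le C_*/\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $N_l=(N_{l1},\dots,N_{lq})$ and
$\beta=\sqrt{2M/(\pi n)}\,\E[N_{11}/\|N_1\|]$. By symmetry, the expectation equals
$\E\|N_1\|^{-1}$. Since $\|N_1\|^2\ge q$ and $\E\|N_1\|^2\le2q$, we have
$c\sqrt{s/q}\le\beta\le\sqrt{s/q}$. Thus $\beta q\mu\le4$,
$\beta\le\sqrt{n/q}$, and $\beta$ is large if $C_0$ is large.

We identify a tensor $X$ of order $\nu$ with the form
$\langle X,x^{\otimes\nu}\rangle$. Let
$\hat W_i=\sum_ju_{ij}^{(1)}u_{ij}^{\otimes\nu}$. For fixed $i$ the tensors
$u_{ij}^{\otimes\nu}$ are orthonormal, so
\[
\|\hat W_i\|_F=1,\quad E_i(\hat W_i)=e_1,\quad \|E_i(X)\|\le\|X\|_F,\quad
e_1^TE_i(X)=\langle X,\hat W_i\rangle .
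\]
Let $\mathcal T$ be the space of tensors supported on the indices $4,\dots,n$, and
$W_i$ the orthogonal projection of $\hat W_i$ on $\mathcal T$. On $\mathcal E$,
\begin{equation}\label{W1}
\|W_i\|\le\|\hat W_i\|\le\mu,\qquad
\|\hat W_i-W_i\|_F^2\le\nu\sum_{b\le3}\sum_j\big(u_{ij}^{(1)}u_{ij}^{(b)}\big)^2
\le9\mu^2 .
\end{equation}
We claim that, with probability at least $0.98$, $\mathcal E$ occurs and
\begin{equation}\label{W2}
\max_{i,i'}\|E_i(W_{i'})-\delta_{ii'}e_1\|\le13\mu,\qquad
\tau:=\sum_{i,i'}|\langle W_i,W_{i'}\rangle-\delta_{ii'}|\le C\beta^{-2}.
\end{equation}

For $i=i'$, the first bound follows from \eqref{W1}. For $i\ne i'$, condition on a
frame $U_{i'}$ that satisfies the inequalities in $\mathcal E$. The form
$\hat W_{i'}$ is $3\mu$-Lipschitz on the unit ball. Its mean on the sphere is
$w_{i'}^{(1)}/\sqrt n$ if $\nu=2$ and zero if $\nu=3$. By Lemma \ref{conc},
$\|E_i(\hat W_{i'})\|\le10\mu$ except with probability $e^{-cn}$, and \eqref{W1}
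gives the first bound.

For the second bound, let $i\ne i'$, $O=U_i^TU_{i'}$ and $z=U_i^Te_1$. Then $O$ is
Haar distributed, $z$ is uniform and independent of $O$, and
$\langle\hat W_i,\hat W_{i'}\rangle=z^TXz$ with $X=(O_{jj'}^\nu)_{j,j'}\,O^T$. We
have $\E\|X\|_F^2=n^2\E O_{11}^{2\nu}\le C$. The trace
$\tr X=\sum_{j,j'}O_{jj'}^{\nu+1}$ also has a bounded second moment. This follows
from Minkowski's inequality if $\nu=3$; if $\nu=2$, the terms are uncorrelated by
sign symmetry. Therefore
\[
\E(z^TXz)^2\le n^{-2}\,\E\big[2\|X\|_F^2+(\tr X)^2\big]\le Cn^{-2}.
\]
By \eqref{W1}, removing the hats changes each inner product by at most $9\mu^2$.
Markov's inequality now gives $\tau\le Cq^2\mu^2\le C\beta^{-2}$ with the required
probability. This proves the claim.

Fix a pool that satisfies $\mathcal E$ and \eqref{W2}. For the moment, let the
$S_l$ be independent standard Gaussian elements of $\mathcal T$. Put
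$V_l=\sum_iN_{li}W_i$. Then $\|V_l\|_F=(1+O(\tau))\|N_l\|>0$ and
$Y_l=\langle S_l,V_l\rangle$. So $G_l=Y_l/\|V_l\|_F$ is standard normal and
independent of $N_l$. Let $G_l'$ be further independent standard normal variables.
Given $N_l$, the part of $\xi_lS_l$ orthogonal to $V_l$ is standard Gaussian and
independent of $G_l$. Hence the tensors
$\xi_lS_l-(|G_l|-G_l')V_l/\|V_l\|_F$ are independent and standard Gaussian. Summing
them, we obtain
\[
S_\xi=\frac T{\sqrt n}+\sum_{i=1}^q\beta_iW_i,\qquad
\beta_i=\frac1{\sqrt{nM}}\sum_{l=1}^M(|G_l|-G_l')\frac{N_{li}}{\|V_l\|_F},
\]
where $T$ is standard Gaussian in $\mathcal T$. Here
$\E\beta_i=(1+O(\tau))\beta$ and $\sum_i\operatorname{Var}\beta_i\le C/n$. Thus,
with probability at least $0.98$, for all $i$,
\[
|\beta_i-\beta|\le C/\beta,\quad |\langle T,W_i\rangle|\le C\sqrt q,\quad
\|E_i(T)\|\le2\sqrt n,\quad \|T\|\le C\sqrt n .
\]
The first two bounds follow from Markov's inequality for the sums of squares over
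$i$. The third is Gaussian concentration, since $E_i$ is a contraction of rank at
most $n$. The last follows from a union bound over a $1/6$-net of the sphere in
each argument of the multilinear map $T$. Together with \eqref{W1} and
\eqref{W2}, these bounds give
\begin{gather*}
\|S_\xi\|\le C+2\beta q\mu,\qquad
\|E_i(S_\xi)-\beta e_1\|\le2+C/\beta+26\beta q\mu,\\
|e_1^TE_i(S_\xi)-\beta|\le C\sqrt{q/n}+C/\beta+2\beta\tau ,
\end{gather*}
which imply \eqref{learneq}. The overall probability is at least $0.98^2>0.95$. By
Fubini's theorem, some deterministic choice of $S_1,\dots,S_M$ does as well.
\end{proof}

\section{Derivative-free LM algorithm and upper complexity bounds}\label{sec3}

In this section, we first state the algorithm of \cite{CF} with a pool of frames.
Then we prove the bounds \eqref{main}.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Derivative-free LM algorithm with a pool of frames}\label{alg}
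\begin{algorithmic}[1]
\REQUIRE $a_1>1>a_2>0$, $0<p_0<1$, $0<p_1<p_2$, $\theta_0\ge\theta_{\min}>0$.
\STATE Draw $U_1,\dots,U_q$. Set $x_0=0$, $\gamma_0=1/\theta_0$ and $k=0$.
\STATE Draw $i_k\in\{1,\dots,q\}$ uniformly and independently. Set
$J_{m_k}=\tilde J_{i_k}(x_k,\gamma_k)$ and $g_k=J_{m_k}^Tr(x_k)$.
\STATE Solve $(J_{m_k}^TJ_{m_k}+\theta_k\|g_k\|I)d_k=-g_k$ and compute
\[
\rho_k=\frac{Ared_k}{Pred_k}
=\frac{\|r(x_k)\|^2-\|r(x_k+d_k)\|^2}{\|r(x_k)\|^2-\|r(x_k)+J_{m_k}d_k\|^2}.
\]
\STATE Set $x_{k+1}=x_k+d_k$ if $\rho_k\ge p_0$, and $x_{k+1}=x_k$ otherwise. Set
\[
\theta_{k+1}=\begin{cases}
a_1\theta_k,&\text{if }\rho_k<p_0\text{ or }\theta_k\|g_k\|<p_1,\\
\theta_k,&\text{if }\rho_k\ge p_0\text{ and }p_1\le\theta_k\|g_k\|<p_2,\\
\max\{a_2\theta_k,\theta_{\min}\},&\text{otherwise.}
\end{cases}
\]
\STATE Set $\gamma_{k+1}=\|d_k\|$ and $k:=k+1$. Go to step 2.
\end{algorithmic}
\end{algorithm}

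We call $\Delta_k=1/\theta_k$ the \emph{radius}. In the three cases of step 4, we
say that the iteration \emph{contracts}, \emph{holds} and \emph{expands},
respectively. Since we study $K_\epsilon$, the stopping test of \cite{CF} is
omitted. If $g_k=0$, the step counts as rejected and $\gamma_{k+1}=\Delta_k$; our
examples do not use this convention. An iteration costs $n+1$ evaluations if
$\nu=2$, and $2n+1$ if $\nu=3$.

Step 3 gives $\|d_k\|\le\Delta_k$, so $\gamma_k\le a_1\Delta_k$. Under Assumption
\ref{ass}, it follows from step 3, \eqref{det} and Taylor's theorem that
\begin{gather}
Pred_k\ge-g_k^Td_k\ge
\frac{\|g_k\|^2}{C(1+n\Delta_k^2)+\|g_k\|/\Delta_k},\label{pred}\\
|Ared_k-Pred_k|\le2\|g_k-\nabla f(x_k)\|\Delta_k+C(1+n\Delta_k^2)\Delta_k^2 .
\label{ared}
\end{gather}

\begin{lemma}\label{basic}
Suppose that Assumption \ref{ass} holds. There is a constant $c_1\le1/4$ such
that every realization of Algorithm \ref{alg} has the following properties.
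\begin{enumerate}
\item[(i)] If $k<K_\epsilon$, $\Delta_k\le c_1\epsilon$ and
$\|g_k-\nabla f(x_k)\|\le c_1\epsilon$, then iteration $k$ expands.
\item[(ii)] For $0<\tau\le n^{-1/2}$, at most $C\tau^{-2}$ iterations have
$\Delta_k\ge\tau$.
\item[(iii)] $\Delta_k\ge c\epsilon/\sqrt n$ for all $k\le K_\epsilon$, and
$K_\epsilon\le Cn\epsilon^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Here $\|g_k\|\ge\epsilon/2$. By \eqref{pred} and \eqref{ared},
$Pred_k\ge c\epsilon\Delta_k$ and $|\rho_k-1|\le Cc_1$. Also
$\|g_k\|/\Delta_k\ge1/(2c_1)$. It suffices to take $c_1$ small.

(ii) Consider the iterations that do not contract and have
$\Delta_k\ge a_2\tau/a_1$. By \eqref{pred}, each of them reduces $\|r\|^2$ by at
least $c\tau^2$, so there are at most $C\tau^{-2}$ of them. The quantity
$\max\{0,\ln(a_1\Delta_k/\tau)\}$ is initially $O(\ln(1/\tau))$. It increases only
at these iterations, and by at most $\ln(1/a_2)$. It decreases by $\ln a_1$ at
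every contraction with $\Delta_k\ge\tau$. This proves (ii).

(iii) By \eqref{det} and (i), an iteration $k<K_\epsilon$ expands whenever
$\Delta_k$ is less than a small constant times $\epsilon/\sqrt n$. This gives the
first bound, and the second follows from (ii).
\end{proof}

\begin{theorem}\label{upper}
Suppose that Assumption \ref{ass} and \eqref{stand} hold. With probability at
least $1-e^{-cn}$,
\begin{enumerate}
\item[(i)] $K_\epsilon\le C\Lambda\epsilon^{-2}$ for central differences;
\item[(ii)] $K_\epsilon\le C(\sqrt n+\Lambda)\epsilon^{-2}$ for forward
differences, provided that $a_1^{q-1}a_2>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha_*=\ln a_1/\ln(a_1/a_2)\in(0,1)$. The condition in (ii) means that
$1/q<\alpha_*$. Choose a constant $\alpha>0$ such that $1-3\alpha\ge\alpha_*$, and
$1/q+3\alpha\le\alpha_*$ for every integer $q>1/\alpha_*$.

Fix a pool that has the property of Lemma \ref{unif} and satisfies
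$|w_i^Tw_{i'}|\le1/2$ for $i\ne i'$. The other pools have probability at most
$e^{-cn}$. The lines $\R w_i$ make angles of at least $\pi/3$ with each other. So,
for each $k$, at most one index $i$ satisfies
\begin{equation}\label{line}
\dist(\nabla f(x_k),\R w_i)<\|\nabla f(x_k)\|/2 .
\end{equation}
By Lemma \ref{basic}(iii), $\|x_k\|\le K_\epsilon/\theta_{\min}\le\epsilon^{-4}$
for $k\le K_\epsilon$.

Call an iteration $k<K_\epsilon$ \emph{short} if
$\Delta_k<c_2\epsilon/\sqrt\Lambda$. Here $c_2\le c_1$ is so small that the right
side of \eqref{acc} is then at most $c_1\epsilon$. By Lemma \ref{basic}(ii), at
most $N=C\Lambda\epsilon^{-2}$ iterations $k<K_\epsilon$ are not short. Call a
short iteration \emph{bad} if $i_k$ violates \eqref{acc} at $(x_k,\gamma_k)$, or
if $\nu=2$ and $i_k$ satisfies \eqref{line}. Given the pool and the past, an
iteration is bad with probability at most $\alpha$ in case (i), and at most
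$\alpha+1/q$ in case (ii).

Fix an integer $K\ge N$. By the Azuma-Hoeffding inequality, except with
probability $e^{-2\alpha^2K}$, the number of bad iterations $k<K$ is at most
$2\alpha K$ in case (i), and at most $(2\alpha+1/q)K$ in case (ii). Suppose that
this is so, and that $K_\epsilon\ge K$.

(i) By Lemma \ref{basic}(i), a short iteration that is not bad divides the radius
by $a_2$. There are at least $(1-2\alpha)K-N$ such iterations. Hence
\[
\ln(\theta_0/\theta_{\min})\ge\ln(\Delta_K/\Delta_0)\ge(\alpha K-N)\ln(a_1/a_2),
\]
which is false if $K$ is a large constant times $N$.

(ii) A short iteration that is not bad has
$\|g_k\|\ge\epsilon/2-c_1\epsilon\ge\epsilon/4$. If its step is accepted, then
$Ared_k\ge c\epsilon\Delta_k\ge c\epsilon^2/\sqrt n$ by \eqref{pred} and Lemma
\ref{basic}(iii). This happens at most $C\sqrt n\epsilon^{-2}$ times. So, with
$N'=N+C\sqrt n\epsilon^{-2}$, all but $(2\alpha+1/q)K+N'$ of the first $K$
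iterations contract. Hence
\[
\ln(\Delta_K/\Delta_0)\le(N'-\alpha K)\ln(a_1/a_2).
\]
This contradicts Lemma \ref{basic}(iii) if $K$ is a large constant times $N'$.
\end{proof}

\section{Worst-case complexity}\label{sec4}

In this section, we construct examples that attain each term in Theorem
\ref{upper}. All of them have a single residual $r=h$ with $h(0)=1$. Denote by $v$
the approximation \eqref{JA} of $\nabla h(x)$. If $h(x)>0$ and the radius is
$\Delta$, then $g=h(x)v$ and
\begin{equation}\label{scalar}
d=-\ell\frac v{\|v\|},\quad \ell=\frac{\Delta}{1+\Delta\|v\|/h(x)},\quad
\rho=\frac{h(x)-h(x+d)}{\ell\|v\|}\cdot\frac{h(x)+h(x+d)}{2h(x)-\ell\|v\|}.
\end{equation}
We begin with the two terms that do not involve $q$.

\begin{lemma}\label{easy}
For both kinds of differences, there is a residual with
$K_\epsilon\ge c\epsilon^{-2}$. For forward differences, there is a residual with
$K_\epsilon\ge c\sqrt n\epsilon^{-2}$ on $\mathcal E$. Both satisfy Assumption
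\ref{ass} with $\kappa\le C$.
\end{lemma}

\begin{proof}
For $h=1-4\epsilon x^{(1)}$, an iteration contracts if $\Delta_k>4\epsilon/p_1$.
So $\Delta_k\le\Delta_0a_1^{-k}+C\epsilon$. As the iterate has to travel a
distance of at least $1/(8\epsilon)$, the first claim follows.

For the second claim, let $\delta=D\epsilon/\sqrt n$ with a large constant $D$,
let $\Phi(t)=\int_0^t\min\{1,\max\{0,t'\}\}\,dt'$, and
\[
h(x)=1-4\epsilon x^{(1)}
+\delta^2\Phi\big(\|x-x^{(1)}e_1\|/\delta-\vartheta(x^{(1)}/\delta)\big).
\]
The function $\vartheta:\R\to[1,2]$ is chosen below, with first and second
derivatives bounded independently of $D$. Then $h$ is $8\epsilon$-Lipschitz and
$\nabla h$ is $C$-Lipschitz. On the axis $\R e_1$, we have
$\nabla h=-4\epsilon e_1$ and $\|v\|\le(4+D)\epsilon$.

Suppose that a point of the axis with $h\ge1/2$ has just been reached. Let
$\Delta$ be the current radius and $\Delta^-\le\Delta$ the previous one, with
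$\Delta^-=\Delta_0$ at the start. Until a step is accepted, the smoothing
parameters are, up to factors $1+O(D\epsilon)$, the numbers
\[
\Delta^-,\ \Delta,\ \Delta/a_1,\ \Delta/a_1^2,\ \dots
\]
Boundedly many of them lie in $[\delta/2,4\delta]$. So there is $t\in[1,2]$ such
that all of them differ from $t\delta$ by at least $c\delta$. We require that
$\vartheta=t$ on an interval of constant length centered at the current value of
$x^{(1)}/\delta$. On $\mathcal E$, this fixes $\vartheta$ at all sample points with
$\gamma\le4\delta$.

For a number greater than $t\delta$, the argument of $\Phi$ is at least
$c\gamma/\delta\ge c$ at every sample point. So every difference quotient of the
last term of $h$ is at least $c\delta$, and $\|v\|\ge(cD-4)\epsilon$. If $D$ is
large, then $\rho\le C\epsilon/\|v\|<p_0$ and the step is rejected.

For the first number less than $t\delta$, we have $v=-4\epsilon e_1$ and $\rho=1$.
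By induction, the radius of this iteration lies in $[\delta/a_1^2,2\delta/a_2]$,
so the iteration expands. Thus the accepted steps follow the axis, do not depend on
the frames, and have lengths between $c\delta$ and $C\delta$. In particular, a
function $\vartheta$ with the required values and derivative bounds exists. At
least $c/(\epsilon\delta)$ steps are taken while $h\ge1/2$, and during this time
$\|\nabla f(x_k)\|\ge2\epsilon$.
\end{proof}

Next we show how a form with the properties \eqref{learneq} slows the algorithm
down. Let $p=(p_1+p_2)/2$. Fix smooth functions $\psi$ and $\chi$ on $[0,\infty)$
such that
\[
\psi(t)=\begin{cases}pt^2/2&\text{near }0,\\ p(t^2-1)/2&\text{near }1,\\
0&\text{for }t\ge a_1^{1/2},\end{cases}
\qquad
\chi(t)=\begin{cases}1&\text{for }t\le a_1^{1/2},\\ a_1^{1-\nu}&\text{near }a_1,\\
2t^{1-\nu}&\text{for }t\ge a_1^{3/2}.\end{cases}
\]
For a form $S$ in the coordinates $4,\dots,n$ with $\|S\|\le1$, let
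$G(y)=\psi(\|y\|)+\chi(\|y\|)S(y)$. Then $G(0)=0$, and $\|\nabla G\|$ and
$\|\nabla^2G\|$ are bounded by a constant. Given $B>1$, $\bar\Delta=O(\epsilon)$,
a point $P$ and a value $h_P$, define
\begin{gather}
L=\lceil\log_{a_1}B\rceil,\qquad \delta=\bar\Delta a_1^{-L},\qquad
y=\delta^{-1}(I-e_3e_3^T)(x-P),\label{scale}\\
H(x)=h_P-p\delta(x-P)^{(3)}+\delta^2\big(-By^{(1)}+G(y)\big).\label{trap}
\end{gather}
Note that $\bar\Delta/a_1<\delta B\le\bar\Delta$. The function $H$ has the slope
$\delta B$ along $e_1$, but the algorithm will see only the slope $p\delta$ along
$e_3$.

\begin{lemma}\label{slow}
There is a constant $\omega\in(0,1)$ with the following property. Suppose that
$\mathcal E$ occurs, $1-\omega\le h_P\le1$, $1/\omega\le B\le\omega/\mu$, and for
all $i$,
\begin{equation}\label{hyp}
\|S\|\le\omega,\qquad\|E_i(S)-Be_1\|\le\omega,\qquad
|e_1^TE_i(S)-B|\le\omega/B .
\end{equation}
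Let $\bar\gamma=(1+O(\epsilon^2))\bar\Delta$. Run Algorithm \ref{alg} on $r=H$
with the radius $\bar\Delta$, from a pair $(x,\gamma)$ sufficiently close to
$(P,\bar\gamma)$. Then, whichever frames are selected, during the first
$c\delta^{-2}$ iterations the iterates satisfy
$\|\nabla f\|\ge\bar\Delta/(4a_1)$, and all points at which $H$ is evaluated
satisfy
\begin{equation}\label{local}
\delta\|y\|\le2\bar\Delta,\qquad
\delta|y^{(b)}|\le C\bar\Delta/B\quad\text{for }b\ne1 .
\end{equation}
\end{lemma}

\begin{proof}
We measure lengths and slopes in units of $\delta$, and differences of values in
units of $\delta^2$. Denote the columns of the selected frame $U_i$ by $u_j$, and
let $\varrho_j=(1-(u_j^{(3)})^2)^{1/2}\in[1-\mu^2,1]$. In every iteration below,
$\|v\|=O(B)$ and $\Delta=O(B)$. Since $\delta B=O(\epsilon)$, it follows from
\eqref{scalar} that $\ell=(1+O(\epsilon^2))\Delta$. Note also that
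$(\sqrt n+B)\epsilon^2\le\mu\le\omega/B$. Assume first that
$(x,\gamma)=(P,\bar\gamma)$.

Suppose that $x=P$ and $\gamma=(1+O(\epsilon^2))a_1^l$ with $2\le l\le L$. At the
sample points, $\psi=0$ and $\chi(t)=2t^{1-\nu}$. Hence, by \eqref{hyp},
\[
v=-pe_3-Be_1+2\sum_j\varrho_j^{1-\nu}S(u_j)u_j=Be_1+O(1).
\]
So $d=-\ell(e_1+O(1/B))$ and $H(P+d)-H(P)=(B+O(1))\ell>0$. The step is rejected.
As $L\ge2$ for small $\omega$, the first $L$ steps are all rejected. After them,
$x=P$, $\Delta=1$ and $\gamma=(1+O(\epsilon^2))a_1$.

We claim that from now on every step is accepted, $\Delta=1$, and
\begin{gather}
\|y\|<\sqrt\omega,\qquad |y^{(1)}|<\sqrt\omega/B,\label{inv}\\
v=-pe_3+py+\zeta,\qquad\|\zeta\|\le C\omega,\qquad|\zeta^{(1)}|\le C\omega/B,
\label{model}
\end{gather}
as long as $H\ge h_*:=(p+p_1)/(2p)$. In the first of these iterations, $y=0$ and
$G=a_1^{1-\nu}S$ at the sample points. So
$v=-pe_3-Be_1+(\gamma/a_1)^{\nu-1}E_i(S)$, which gives \eqref{model}.

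In the later ones, $\gamma=1+O(\epsilon^2)$. By \eqref{inv}, $\|y\|$ is near $0$ at
the iterate and near $1$ at the sample points. By \eqref{form},
\[
v=-pe_3-Be_1+py+\nabla S(y)+\gamma^{\nu-1}E_i(S)+\zeta',
\]
where $\zeta'=0$ if $\nu=3$, and
$\zeta'=\frac p{2\gamma}\sum_j(\gamma^2\varrho_j^2-1)u_j$ if $\nu=2$. We have
$\|\zeta'\|\le C(\mu+\sqrt n\epsilon^2)\le C\omega/B$. Moreover,
$\|\nabla S(y)\|\le C\omega$ and $e_1^T\nabla S(y)=0$. Thus \eqref{model} holds
again.

By \eqref{inv} and \eqref{model}, $\|v\|=p+O(\sqrt\omega)$. The value of $y$ at the
trial point is
\[
y^+=\Big(1-\frac{p\ell}{\|v\|}\Big)y-\frac\ell{\|v\|}(I-e_3e_3^T)\zeta .
\]
So $\|y^+\|\le C\omega$ and $|(y^+)^{(1)}|\le C\omega/B$, and \eqref{inv} is
preserved if $\omega$ is small. The decrease of $H$ is
\[
pd^{(3)}+Bd^{(1)}+G(y)-G(y^+)=p+O(\sqrt\omega).
\]
Hence $\rho=1+O(\sqrt\omega)>p_0$ and $\|g\|/\Delta=H(x)\|v\|\in(p_1,p_2)$. The
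iteration holds, which proves the claim.

In the original units, each step decreases $H$ by at most $2p\delta^2$. So
$H\ge h_*>1/2$ for at least $c\delta^{-2}$ iterations, during which
$\|\nabla f\|\ge\delta B/4\ge\bar\Delta/(4a_1)$. The bounds \eqref{local} follow
from $\|u_j\|_\infty\le1/B$, the formula for the rejected steps, and \eqref{inv}.

Finally, the first $L+1$ iterations depend continuously on the initial pair. They
pass all tests with strict inequalities and end in the open set \eqref{inv}. So the
argument also applies to all initial pairs close to $(P,\bar\gamma)$.
\end{proof}

The form in Lemma \ref{slow} depends on the pool, whereas the residual must not. We
therefore place one copy of \eqref{trap} for every sign vector $\xi$ at the leaves
of a binary tree, and let the algorithm find the right leaf.

\begin{theorem}\label{lower}
There is a constant $\kappa_0$, depending only on the parameters of Algorithm
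\ref{alg}, with the following property. For either kind of differences and all
$n,q,\epsilon$ satisfying \eqref{stand}, there is a residual $r:\R^n\to\R$ that
satisfies Assumption \ref{ass} with $\kappa=\kappa_0$ and
\begin{equation}\label{lowereq}
\P\left(K_\epsilon\ge\frac c{q\epsilon^2}
\min\Big\{\ln\frac1\epsilon,\ \frac n{q\ln n}\Big\}\right)\ge0.9 .
\end{equation}
\end{theorem}

\begin{proof}
The proof uses a large constant $A_0$ and a large integer constant $A$. They do
not depend on the constant $C_0$ of Lemma \ref{learn}, which we enlarge afterwards;
$n_0$ is chosen last. Let
\[
s=\left\lfloor\frac1{2\ln A}
\min\Big\{\ln\frac1\epsilon,\ \frac n{q\ln n}\Big\}\right\rfloor .
\]
If $s<C_0q$, then \eqref{lowereq} follows from Lemma \ref{easy}. Otherwise take
$M$, $S_l$ and $\beta$ from Lemma \ref{learn}, and let $B=\omega\beta/C_*$. Then
$B\le\omega/\mu$, and $B$ exceeds any given constant if $C_0$ is large.

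\emph{Step 1: the tree.}
Let $\Delta_*$ be the number of the form $\Delta_0a_1^{-k}$ in
$[A_0\epsilon,a_1A_0\epsilon)$. Put $R_1=\Delta_*$, and let $R_{l+1}$ be the first
of the numbers $R_la_1^{-2}a_2^{-j}$, $j=0,1,\dots$, that is at least $\Delta_*$.
Then $\Delta_*\le R_l<\Delta_*/a_2$. Let $\bar\Delta=R_{M+1}$, define $\delta$ by
\eqref{scale}, and put
\[
\sigma=4p_2\Delta_*/a_2,\qquad
h_0(x)=1-\sigma(x^{(1)}+x^{(2)})-p\delta x^{(3)} .
\]
Since $\|\nabla h_0\|\le2\sigma$, the algorithm applied to $h_0$ accepts every
step, and contracts while $\Delta>2\sigma/p_1$. These steps do not depend on the
frames. The first iterate with $\Delta\le2\sigma/p_1$ is the root of the tree.

Every node $P$ other than a leaf has a unit direction $e_P$, a slope $\sigma_P$ and
the local function
\begin{equation}\label{node}
h_0(P)-\sigma_Pe_P^T(x-P).
\end{equation}
If $P$ is reached with the radius $\Delta$, its successor is $P+\ell e_P$, where
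$\ell=\Delta/(1+\Delta\sigma_P/h_0(P))$ as in \eqref{scalar}. There are four types
of nodes:
\[
\begin{array}{c|cccc}
\text{type}&\text{contracting}&\text{holding}&\text{expanding}&\text{testing}\\
\hline
\sigma_P&p_1\Delta_*/(2a_1)&p\Delta&2p_2\Delta&p_1\Delta/h_0(P)\\
\text{next radius}&\Delta/a_1&\Delta&\Delta/a_2&\Delta\text{ or }\Delta/a_1
\end{array}
\]
Starting at the root, we use contracting nodes with the direction $e_2$ until the
radius is $\Delta_*$. Then come $M$ rounds. They correspond to the pairs $(j,b)$
with $1\le j\le s$ and $4\le b\le n$, listed with $j$ nonincreasing. Round $l$,
with the pair $(j,b)$, starts with the radius $R_l$ and consists of the following
nodes.
\begin{enumerate}
\item[(a)] $q$ holding nodes with the direction $e_2$.
\item[(b)] A testing node with the direction $e_1$. The next radius is $R_l$ or
$R_l/a_1$. We label these outcomes $\xi_l=1$ and $\xi_l=-1$, respectively.
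\item[(c)] A contracting node $F$ with the direction $e_2$. It can be reached with
two radii, so it has two successors.
\item[(d)] From each successor, a chain of $A^j$ nodes with the direction
$(e_2+\xi_le_b)/\sqrt2$. Its first node is the successor itself, which is
contracting if $\xi_l=1$ and holding if $\xi_l=-1$. In both cases the next radius
is $R_l/a_1^2$. The following nodes are expanding until the radius is $R_{l+1}$.
The remaining ones, of which there is at least one for large $A$, are holding.
\end{enumerate}
The successor of the last node of round $M$ is the leaf $P_\xi$, where
$\xi\in\{\pm1\}^M$ lists the outcomes.

A path from the root to a leaf has at most
$C+M(q+2)+2nA^s\le Cn^2/\ln n+2n\epsilon^{-1/2}$ edges. By induction along the
path, all edges have lengths between $c\Delta_*$ and $C\Delta_*$, each of them
decreases $h_0$ by $O(\epsilon^2)$, and
\begin{equation}\label{level}
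1-C/\ln n\le h_0(P)\le1\quad\text{for all nodes }P .
\end{equation}

\emph{Step 2: the nodes are separated.}
Along a path, the first two coordinates do not decrease. Every edge increases one
of them by at least $c\Delta_*$, and the edge into a leaf increases the second.

Now consider the two subtrees of a node $F$ in a round $l$ with the pair $(j,b)$.
The two successors of $F$ differ by at least $c\Delta_*$ in the second coordinate,
and have the same $b$-th coordinate as $F$. The chain (d) moves the $b$-th
coordinate monotonically by at least $cA^j\Delta_*$. All later rounds together
move it by at most $CA^{j-1}\Delta_*$. So, for large $A$, every other node $P$ of
the subtree with the outcome $\xi_l$ satisfies $\xi_l(P-F)^{(b)}\ge c\Delta_*$.

Hence there is a constant $c_0\le1/2$ such that any two nodes differ by at least
$5c_0\Delta_*$ in some coordinate. If one of them is a leaf, this coordinate can be
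taken different from the first and the third.

\emph{Step 3: the residual.}
Let $\eta>0$ be small and $\eta_l=\eta^{M+1-l}$. At each node $P$ in part (a) of
round $l$, we add to \eqref{node} the term
\begin{equation}\label{probe}
\eta_l\,\frac{\sigma_P}{\ell_P\gamma_P^{\nu-1}}\,S_l(x-P),
\end{equation}
where $\gamma_P$ and $\ell_P$ are the lengths of the steps into and out of $P$ in
Step 1. At the leaf $P=P_\xi$, the local function is \eqref{trap} with
$h_P=h_0(P)$. We take $S=\omega S_\xi/C_*$ if $\|S_\xi\|\le C_*$, and $S=0$
otherwise. With a large constant $C_1$, let
\[
Q_P=\begin{cases}
\{x:\ \delta\|y\|\le C_1\Delta_*,\ \delta|y^{(b)}|\le c_0\Delta_*
\text{ for }b\ne1\}&\text{if $P$ is a leaf},\\
\{x:\ \|x-P\|\le C_1\Delta_*,\ \|x-P\|_\infty\le c_0\Delta_*\}&\text{otherwise}.
\end{cases}
\]
These sets are closed and convex. By Step 2, their mutual distances are at least
$3c_0\Delta_*$.

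Let $\varphi_P$ be the local function of $P$ minus $h_0$. At a leaf,
\[
\varphi_P=\sigma\delta(y^{(1)}+y^{(2)})+\delta^2(-By^{(1)}+G(y)),
\]
and $\delta B\le C\Delta_*$. So, for small $\eta$ and every node $P$,
\[
|\varphi_P|\le C\Delta_*^2,\quad\|\nabla\varphi_P\|\le C\Delta_*,\quad
\|\nabla^2\varphi_P\|\le C\qquad\text{where }\dist(x,Q_P)\le c_0\Delta_* .
\]
Fix a smooth function $\chi_0$ that equals $1$ near $0$ and vanishes on
$[1,\infty)$. Define
\[
h(x)=h_0(x)+\sum_P\chi_0\Big(\frac{\dist(x,Q_P)^2}{c_0^2\Delta_*^2}\Big)
\varphi_P(x).
\]
The terms of the sum have disjoint supports. The squared distance to a closed
convex set has a $2$-Lipschitz gradient. So each cutoff factor has a gradient that
is bounded by $C/\Delta_*$ and is $C/\Delta_*^2$-Lipschitz. By the product rule,
$\|\nabla h\|\le C\Delta_*$ and $\nabla h$ is $C$-Lipschitz.

An iterate $x_k$ that precedes the root has $\Delta_k\ge8\Delta_*$. Its second
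coordinate is smaller than that of every node by at least $\Delta_k/4$. So it lies
outside all the supports, and on $\mathcal E$ so do its sample points. In
particular $h(0)=1$, and $r=h$ satisfies Assumption \ref{ass} with a constant
$\kappa_0$. It does not depend on the pool.

\emph{Step 4: the algorithm finds the right leaf.}
Part (a) of round $l$ occupies the same $q$ iteration numbers on every path. Let
$N_{li}$ count those among them with $i_k=i$. These counts are distributed as in
Lemma \ref{learn}. Fix a realization in the event of that lemma, and let
$\eta\to0$. In this step only, the implied constants may depend on everything
except $\eta$.

By Step 3, the algorithm reaches the root. Suppose that the iterate is near a node
$P$ other than a leaf, and has the prescribed radius. Since
$\gamma\le C\Delta_*$ and $\|u_{ij}\|_\infty\le\mu$, all sample points lie in
$Q_P$. Hence $v=-\sigma_Pe_P$, apart from the contribution of \eqref{probe}, and
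the trial point is near the successor of $P$. Along the edge, $h$ decreases by at
least $\sigma\ell/\sqrt2$, while $\sigma_P\le\sigma/2$. So $\rho>1$ and the step is
accepted. By \eqref{level}, contracting, holding and expanding nodes update the
radius as prescribed, with strict inequalities in step 4 of the algorithm. The new
pair $(x,\gamma)$ is a smooth function of the old pair and of $\eta_l$.

We show by induction that round $l$ starts at a pair $(x,\gamma)$ within
$O(\eta_{l-1})$ of its prescribed value, and has the outcome
$\xi_l=\operatorname{sign}Y_l$. The first round starts exactly at its prescribed
pair. At a node in part (a), $e_P=e_2$ and $S_l$ does not depend on $x^{(1)}$. By
\eqref{form}, \eqref{scalar} and \eqref{probe},
\[
d_k^{(1)}=-\eta_l\,e_1^TE_{i_k}(S_l)+o(\eta_l).
\]
Since $\eta_{l-1}=o(\eta_l)$, the iterate arrives near the testing node $P$ with
$(x-P)^{(1)}=-\eta_lY_l+o(\eta_l)$. There,
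\[
\|g\|=\sigma_Ph(x)=p_1R_l-\sigma_P^2(x-P)^{(1)}
=p_1R_l+\sigma_P^2\eta_lY_l+o(\eta_l).
\]
So the iteration holds if $Y_l>0$ and contracts if $Y_l<0$. All deviations during
the round are $O(\eta_l)$, which completes the induction.

Thus the algorithm arrives near the leaf $P_\xi$ with the radius $\bar\Delta$,
where $\xi$ is the sign vector of Lemma \ref{learn}. As $\eta\to0$, its pair
$(x,\gamma)$ tends to $(P_\xi,\bar\gamma)$, where $\bar\gamma$ is the length of the
last edge.

\emph{Step 5: conclusion.}
The last node before the leaf is holding, so
$\bar\gamma=(1+O(\epsilon^2))\bar\Delta$. By \eqref{learneq} and \eqref{level},
Lemma \ref{slow} applies. For large $B$, the points \eqref{local} lie in
$Q_{P_\xi}$, where $h=H$. So the algorithm takes at least
\[
c\delta^{-2}\ge cB^2\epsilon^{-2}\ge c\,\frac sq\,\epsilon^{-2}
\]
further iterations with $\|\nabla f\|\ge\Delta_*/(4a_1)$. At all earlier iterates,
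$\|\nabla f\|\ge c\Delta_*$ with $c$ independent of $A_0$. For large $A_0$, all
these gradient norms exceed $\epsilon$.

We have shown that, on an event of probability at least $0.95$ which does not
depend on $\eta$, the bound in \eqref{lowereq} holds for all sufficiently small
$\eta$. By Fatou's lemma, there is a deterministic $\eta>0$ for which it holds with
probability at least $0.9$.
\end{proof}

Denote by $\mathcal K(n,q,\epsilon)$ the least $K$ such that
$\P(K_\epsilon\le K)\ge1/2$ for every $m$ and every residual $r:\R^n\to\R^m$ that
satisfies Assumption \ref{ass}. Combining Theorem \ref{upper}, Lemma \ref{easy} and
Theorem \ref{lower}, we obtain the sharp complexity.

\begin{theorem}\label{sharp}
Fix the parameters of Algorithm \ref{alg} and $\kappa\ge\kappa_0$. Suppose that
$n\ge n_0$, $0<\epsilon\le1/n$ and $q\ln(1/\epsilon)\le n/\ln n$. Then, for central
differences,
\[
\mathcal K(n,q,\epsilon)
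=\Theta\Big(\Big(1+\frac{\ln(1/\epsilon)}q\Big)\epsilon^{-2}\Big).
\]
For forward differences with $a_1^{q-1}a_2>1$,
\[
\mathcal K(n,q,\epsilon)
=\Theta\Big(\Big(\sqrt n+\frac{\ln(1/\epsilon)}q\Big)\epsilon^{-2}\Big).
\]
\end{theorem}

\begin{remark}
The variant DFLM-OSSv2 of \cite{CF} uses forward differences with $a_1=4$,
$a_2=1/4$ and $q=10$. For large $n$, $\epsilon\le1/n$ and $\kappa\ge\kappa_0$, its
complexity is $O(\sqrt n\epsilon^{-2})$ if and only if
$\ln(1/\epsilon)=O(\sqrt n)$. For $\epsilon\le e^{-n}$, Theorem \ref{lower} gives
the lower bound $cn\epsilon^{-2}/\ln n$. This is within a factor $O(\ln n)$ of the
bound in Lemma \ref{basic}(iii), which holds for arbitrary frames, including the
coordinate directions.
\end{remark}

\begin{remark}
The lower bounds concern Algorithm \ref{alg} in exact arithmetic, with
$\gamma_k=\|d_{k-1}\|$ and with parameters that do not depend on $n$ or
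$\epsilon$. They are not lower bounds for all derivative-free methods. The examples
depend on $n$, $q$, $\epsilon$ and the parameters. We have not determined the exact
order for all $q\ln(1/\epsilon)>n/\ln n$, nor for forward differences with
$a_1^{q-1}a_2\le1$.
\end{remark}

\end{document}
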